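# Enhancing gradient descent beyond square summability: exact dimension-free limits below and above the step size $\sqrt2/\beta$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned optimizers can be made convergent on $\beta$-smooth non-convex objectives by adding a square-summable enhancement signal to gradient descent. We determine how far this class of signals can be enlarged. A signal is called admissible if gradients and updates vanish on every lower-bounded $\beta$-smooth objective, including objectives with additional variables on which the signal does not act. For step sizes $\eta<\sqrt2/\beta$, we prove that the admissible signals are exactly the sums of a square-summable signal and a vanishing signal $\mathbf w$ with $\sum_t|w_t||w_t+w_{t+1}|<\infty$. This class is non-convex, contains signals that decay arbitrarily slowly, and has an unconstrained parametrization. For $\sqrt2/\beta<\eta<2/\beta$, it collapses to the square-summable signals. In both regimes, every vanishing signal outside the class drives the value of some objective with three additional variables to $+\infty$.

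## I. Introduction

Learning to optimize uses example problems to train the update rule of an algorithm [2]. Training alone does not certify convergence on unseen problems, so the rule is often restricted to a family that is convergent by construction. The size of this family limits what can be learned.

Martin and Furieri [1] proposed such a family for smooth non-convex optimization. They showed that gradient descent with step size $\eta<1/\beta$ converges after the addition of any enhancement signal in $\ell_2$, and they pose learning as a search over signals generated from the initial point. The approach has been extended to linearly convergent algorithms, with exponentially decaying enhancements [3], and is surveyed in [4].

These guarantees constrain the magnitude of the perturbation, as do standard results on gradient methods with absolute or relative errors [5], [6]. A designer, however, also chooses the direction of an enhancement, and successive perturbations may cancel. Necessary and sufficient conditions on individual noise sequences are known for stochastic approximation with vanishing steps and a globally attracting equilibrium [7]. To our knowledge, no such characterization is available for constant steps and general smooth objectives.

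*Contributions:* We characterize the signals that preserve asymptotic convergence on all smooth objectives, for every step size other than $\sqrt2/\beta$. The characterization is dimension-free: the objective may have variables that the signal leaves untouched. Below $\sqrt2/\beta$, one can go beyond $\ell_2$, but only by alternating the sign of the signal at every step and changing its amplitude slowly. Above $\sqrt2/\beta$, no signal outside $\ell_2$ is admissible.

Most of the work is in the lower bound, which builds an objective for an arbitrary inadmissible signal, with no monotonicity or periodicity assumption. The objective converts oscillations into uphill motion, an idea familiar from ratchets in physics [8]. It also uses the fact that three positive definite matrices can multiply to a nontrivial rotation, while two cannot [9], [10]. A related gap between periods two and three is known for cyclic projections [11].

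*Notation:* We write $\ell^d$ for the sequences $\mathbf v=(v_0,v_1,\ldots)$ in $\mathbb R^d$, and $\ell_1$, $\ell_2$ for the summable and square-summable ones. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$. For any sequence, we set
$$\bar v_t=v_t+v_{t+1},\qquad \Delta v_t=v_{t+1}-v_t .$$
The set of functions on $\mathbb R^n$ with $\beta$-Lipschitz gradient is $\mathcal S_\beta(\mathbb R^n)$.

## II. Problem Formulation

Fix $\eta,\beta>0$ and $\mathbf v\in\ell^d$. For $n\ge d$ and $f\in\mathcal S_\beta(\mathbb R^n)$, consider
$$x_{t+1}=x_t-\eta\nabla f(x_t)+v_t, \tag{1}$$
where $v_t$ is padded with $n-d$ zeros. Following [1], convergence means
$$\nabla f(x_t)\to0,\qquad x_{t+1}-x_t\to0. \tag{2}$$

**Definition 1.** The signal $\mathbf v$ is *admissible* if (2) holds for every $n\ge d$, every $f\in\mathcal S_\beta(\mathbb R^n)$ that is bounded from below, and every $x_0$. It is *destabilizing in dimension $n$* if, for some such $f$ on $\mathbb R^n$ and some $x_0$,
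$$f(x_t)\to+\infty,\qquad \limsup_{t\to\infty}|\nabla f(x_t)|>0 .$$

Replacing $f$ by $\eta f$ shows that both notions depend on $\eta$ and $\beta$ only through
$$L=\eta\beta .$$
We denote the set of admissible signals by $\mathcal A_L$.

In the learning problem of [1, Theorem 1], the enhancement is a function of $x_0$ alone. By translating $f$, a signal that works for all objectives from one initial point works from all initial points. Thus $\mathcal A_L$ is the exact search space for such enhancements when (2) is required in a dimension-free way.

**Remark 1.** If the updates must be square-summable, then $f=0$ already forces $\mathbf v\in\ell_2$. The question is therefore about (2), which [1] proposes as the alternative design constraint. In our notation, [1, Lemma 1] gives $\ell_2\subseteq\mathcal A_L$ for $L<1$.

## III. Main Results

We first enlarge $\ell_2$, and then show that the enlarged class cannot be improved. All proofs are in the Appendix.

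### A. Admissible signals beyond $\ell_2$

Define
$$\mathcal W=\Big\{\mathbf w\in\ell^d:\ w_t\to0,\ \ \sum_{t=0}^\infty|w_t|\,|w_t+w_{t+1}|<\infty\Big\}. \tag{3}$$
For example, $\mathcal W$ contains $(-1)^ta_tu$ for every vector $u$ and every sequence $a_t$ decreasing to zero, however slowly.

**Lemma 1.** If $L<\sqrt2$, every $\mathbf v\in\ell_2+\mathcal W$ is admissible. Moreover, on every objective of Definition 1, $f(x_t)$ converges, and $\nabla f(x_t)+\nabla f(x_{t+1})$ and $x_{t+2}-x_t$ are square-summable.

The proof works along a single trajectory. The $\ell_2$ part may therefore be produced by feedback, as in [1, Eq. (13)].

### B. All and only the admissible signals

*Can another pattern of cancellations, such as a zero-mean oscillation of period three, also be admissible without being square-summable?*

The answer is negative: the sums of consecutive values must always lie in $\ell_2$.

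**Lemma 2.** Let $L>0$. If $v_t\to0$ and $\bar{\mathbf v}\notin\ell_2$, then $\mathbf v$ is destabilizing in dimension $d+3$.

Alternation alone is not enough, because an objective can also exploit slow changes in amplitude.

**Lemma 3.** Let $L>0$, $v_t\to0$ and $\bar{\mathbf v}\in\ell_2$. If some $\mathbf h\in\ell^d$ satisfies
$$|h_t|\le|v_t|\ \ \forall t,\qquad \bar{\mathbf h}\in\ell_2,\qquad \lim_{T\to\infty}\sum_{t<T}h_t^\top\bar v_t=+\infty, \tag{4}$$
then $\mathbf v$ is destabilizing in dimension $d+1$. Such an $\mathbf h$ exists whenever $\mathbf v\notin\ell_2+\mathcal W$.

With larger steps, even a purely alternating signal can sustain a rotation in the other variables.

**Lemma 4.** Let $L>\sqrt2$. If $v_t\to0$, $\bar{\mathbf v}\in\ell_2$ and $\mathbf v\notin\ell_2$, then $\mathbf v$ is destabilizing in dimension $d+3$.

These lemmas give our main result.

**Theorem 1.** For every $d\ge1$,
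$$\mathcal A_L=\begin{cases}\ell_2+\mathcal W,&0<L<\sqrt2,\\ \ell_2,&\sqrt2<L<2,\\ \emptyset,&L\ge2.\end{cases}$$
In the first two cases, every vanishing signal outside $\mathcal A_L$ is destabilizing in dimension $d+3$.

In particular, the answer is the same if Definition 1 is restricted to any one dimension $n\ge d+3$. At $L=\sqrt2$, we only obtain $\ell_2\subseteq\mathcal A_L\subseteq\ell_2+\mathcal W$. The nonlinear condition (3) can be removed by a change of variables.

**Corollary 1.** For $L<\sqrt2$, the admissible signals are exactly
$$v_t=e_t+(-1)^t\frac{q_t}{|q_t|^{1/2}},\qquad q_t=\sum_{i\ge t}m_i,$$
where $\mathbf e\in\ell_2$ and $\mathbf m\in\ell_1$ are free, and the fraction is zero when $q_t=0$.

The additional variables in Definition 1 cannot be dropped altogether.

**Proposition 1.** Let $L\le1/5$. There is a vanishing scalar signal with $\bar{\mathbf v}\notin\ell_2$ for which (2) holds for every lower-bounded $f\in\mathcal S_\beta(\mathbb R)$ and every $x_0\in\mathbb R$.

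## IV. Examples

We apply Theorem 1 with $L<\sqrt2$.

*Magnitude bounds.* Let $z_t\ge0$ and let $u$ be a unit vector. The signal $v_t=z_tu$ has $|\bar v_t|\ge z_t$, so it is admissible only if $\mathbf z\in\ell_2$. Hence no condition on magnitudes alone improves on [1].

*Periodic dithers.* Let $v_t=a_t\omega_t$, where $\omega_t$ is periodic and $a_t$ decreases to zero. Then $\mathbf v$ is admissible if and only if $\mathbf a\in\ell_2$ or $\omega_{t+1}=-\omega_t$ for all $t$. Indeed, $\bar v_t-a_t\bar\omega_t$ is summable, and a monotone sequence outside $\ell_2$ stays outside $\ell_2$ along every arithmetic progression.

*Rotating dithers.* For $a>0$ and $0<c<1$, let $v_0=0$ and
$$v_t=(-1)^tt^{-a}(\cos t^c,\ \sin t^c),\qquad t\ge1. \tag{5}$$
This signal is square-summable exactly when $a>1/2$, but it is admissible exactly when $a>c/2$. Sufficiency follows from $|v_t||\bar v_t|=O(t^{c-1-2a})$. For necessity, take $h_0=0$ and $h_t=(-1)^tt^{-p}(\sin t^c,-\cos t^c)$. Then
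$$|\bar h_t|=O(t^{c-1-p}),\qquad h_t^\top\bar v_t\sim c\,t^{c-1-a-p}.$$
If $a\le c/2$, the choice $p=c/2$ satisfies (4), so Lemma 2 or Lemma 3 applies.

*Non-convexity.* Take (5) with $c=1/2$ and $a=1/3$, and let $v'_t=2(-1)^tt^{-1/6}(1,0)$ with $v'_0=0$. Both signals are admissible. Their sum has norm at least $t^{-1/6}$, and the above $\mathbf h$ with $p=1/6$ satisfies (4) for it, since $h_t^\top\bar v_t\sim1/(2t)$ and $h_t^\top\bar v'_t=O(t^{-4/3})$. Thus the sum is not admissible. As $\mathcal A_L$ is a cone, it is not convex.

## V. Conclusion

For dimension-free guarantees, the square-summable enhancements of [1] can be enlarged exactly to $\ell_2+\mathcal W$ when $\eta<\sqrt2/\beta$, and not at all when $\sqrt2/\beta<\eta<2/\beta$. We have not determined the class at $\eta=\sqrt2/\beta$, or with fewer than three additional variables. Our counterexamples have unbounded iterates, so the corresponding question for bounded trajectories also remains open.

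## Appendix

We normalize $\eta=1$ and $\beta=L$. Unindexed constants $c,C>0$ may change from line to line unless they are explicitly fixed. For $L<2$, the descent lemma and Young's inequality give
$$f(x_{t+1})-f(x_t)\le-c|\nabla f(x_t)|^2+C|v_t|^2 . \tag{6}$$

### A. Sufficiency

*Proof of Lemma 1.* By increasing $L$, assume $1\le L<\sqrt2$. Write $\mathbf v=\mathbf e+\mathbf w$ with $\mathbf e\in\ell_2$ and $\mathbf w\in\mathcal W$. Summing
$$|\bar w_t|^2=|w_{t+1}|^2-|w_t|^2+2w_t^\top\bar w_t \tag{7}$$
gives $\bar{\mathbf w}\in\ell_2$, and hence $\bar{\mathbf v}\in\ell_2$. Put
$$g_t=\nabla f(x_t),\qquad s_t=x_{t+2}-x_t=\bar v_t-\bar g_t,\qquad \delta_t=g_{t+2}-g_t=\Delta\bar g_t .$$
The function $L|x|^2/2-f(x)$ is convex and $2L$-smooth. This gives the interpolation inequality [12]
$$f(x_{t+2})-f(x_t)\le g_t^\top s_t+\tfrac12\delta_t^\top s_t+\tfrac L4|s_t|^2-\tfrac1{4L}|\delta_t|^2 .$$
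Substitute the identities
$$-2g_t^\top\bar g_t=|g_{t+1}|^2-|g_t|^2-|\bar g_t|^2,\qquad -2\delta_t^\top\bar g_t=|\delta_t|^2+|\bar g_t|^2-|\bar g_{t+1}|^2,$$
$$g_t^\top\bar e_t=\bar g_t^\top e_{t+1}+g_t^\top e_t-g_{t+1}^\top e_{t+1},$$
and use $|\delta_t|\le L|s_t|$ and $L\ge1$. For
$$V_t=f(x_t)+f(x_{t+1})-\tfrac12|g_t|^2+\tfrac14|\bar g_t|^2+g_t^\top e_t,$$
we obtain
$$\Delta V_t\le\tfrac{L^2}4|s_t|^2-\tfrac12|\bar g_t|^2+\tfrac12\delta_t^\top\bar v_t+\bar g_t^\top e_{t+1}+g_t^\top\bar w_t .$$
Moreover, $2g_t=\bar g_t-\Delta g_t$ and $|\Delta g_t|\le L|v_t-g_t|$, so
$$(2-L)|g_t|\le|\bar g_t|+L|v_t| . \tag{8}$$
Since $L^2/4<1/2$, Young's inequality now yields
$$\Delta V_t\le-c|\bar g_t|^2+C\big(|\bar v_t|^2+|e_t|^2+|e_{t+1}|^2+|\bar w_t|^2+|w_t||\bar w_t|\big).$$
The expression in parentheses is summable.

It remains to bound $V_t$ from below. We have $f(x)-\inf f\ge|\nabla f(x)|^2/(2L)$ and
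$$\tfrac1{2\sqrt2}\big(|g_t|^2+|g_{t+1}|^2\big)-\tfrac12|g_t|^2+\tfrac14|\bar g_t|^2=\tfrac{\sqrt2-1}4\big|g_t+(\sqrt2+1)g_{t+1}\big|^2\ge0 .$$
As $L<\sqrt2$, it follows that $V_t\ge2\inf f+c|g_t|^2+g_t^\top e_t$, which is bounded from below.

Therefore $V_t$ converges, and $\bar{\mathbf g},\mathbf s\in\ell_2$. By (8), $g_t\to0$, which gives (2). Finally, $V_t-2f(x_t)\to0$, so $f(x_t)$ converges. ∎

### B. Tools for the lower bounds

Fix a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Set $\chi(y)=1-\theta(|y|)$.

One additional variable $\tau$ will serve as a clock. It advances by descending a potential $\kappa$. The next lemma bounds the height lost in doing so, and compares it with a height $H_t$ gained elsewhere.

**Lemma 5 (Clock).** Let $0<\gamma\le1$, let $c_t\ge0$ be bounded, and suppose
$$H_t-\frac4\gamma\sum_{i<t}c_i^2\to+\infty. \tag{9}$$
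There are a nonincreasing $\kappa\in\mathcal S_\gamma(\mathbb R)$ and points $0=\tau_0<\tau_1<\cdots\to\infty$ with $H_t+\kappa(\tau_{t+1})\to+\infty$. The increments $\sigma_t=\Delta\tau_t$ are bounded and satisfy
$$\sigma_t=-\kappa'(\tau_t)\ge c_t,\qquad \tfrac12\le\sigma_{t+1}/\sigma_t\le2,\qquad \limsup_t\sigma_t>0 .$$

*Proof.* Replace $c_t$ by $\max\{c_t,1\}$ on an infinite set of times, sparse enough that (9) still holds. Define
$$\sigma_t=\sup_{i\ge0}c_i(1+\gamma)^{-|t-i|},\qquad \tau_t=\sum_{i<t}\sigma_i .$$
Consecutive values of $\sigma$ differ by a factor of at most $1+\gamma$, so $|\Delta\sigma_t|\le\gamma\sigma_t$. Let $\kappa(0)=0$, and let $\kappa'$ interpolate the values $-\sigma_t$ at $\tau_t$ affinely and be constant for $\tau\le0$. Then $\kappa'$ is negative and $\gamma$-Lipschitz. Since $\sum_{i\in\mathbb Z}(1+\gamma)^{-2|i|}\le2/\gamma$,
$$-\kappa(\tau_{t+1})\le2\sum_{i\le t}\sigma_i^2\le2\sum_{i\le t}\sum_{k\ge0}c_k^2(1+\gamma)^{-2|i-k|}\le\frac4\gamma\sum_{k<t}c_k^2+O(1).$$
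Together with (9), this proves the claim. ∎

If the iterates avoid each other for long enough, we can raise the objective between them without changing any gradient that they see.

**Lemma 6 (Gates).** For $0\le L_0<L$, there are an integer $N\ge1$ and a constant $K>0$ with the following property. Let $\varphi_t\in C^2(\mathbb R^n)$ have a common lower bound and satisfy $\|\nabla^2\varphi_t\|\le L_0$. Let
$$y_{t+1}=y_t-\nabla\varphi_t(y_t)+v_t,$$
and let $J_t\ge0$ be a bounded sequence such that, on all of $\mathbb R^n$,
$$|\varphi_{t+1}-\varphi_t|\le J_t^2,\qquad|\nabla\varphi_{t+1}-\nabla\varphi_t|\le J_t .$$
Call a set of $2N+1$ consecutive times a *gate of size* $r\in(0,1]$ if the corresponding points $y_t$ are pairwise at distance at least $r$. If there are disjoint gates $I_j$ of sizes $r_j$ with
$$\sum_{j:\,I_j\subseteq[0,t]}r_j^2-K\sum_{i<t}J_i^2\to+\infty, \tag{10}$$
then $\mathbf v$ is destabilizing in dimension $n+1$.

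*Proof.* Let $\gamma\in(0,1]$ be small, $N\ge24/\gamma^2$ and $K=8/\gamma^4$. Put $c_t=\max\{J_t/\gamma,\ r_j/N\}$ for $t\in I_j$, and $c_t=J_t/\gamma$ outside the gates. Put $H_t=\gamma\sum_{I_j\subseteq[0,t]}r_j^2$. Because
$$\frac4\gamma(2N+1)\frac{r_j^2}{N^2}\le\frac\gamma2r_j^2,$$
and at most one gate is incomplete at any time, (10) implies (9). Take the clock of Lemma 5.

Define $\Phi(y,\tau)=\varphi_0(y)$ for $\tau\le0$, and
$$\Phi(y,\tau)=\varphi_t(y)+\theta\Big(\frac{\tau-\tau_t}{\sigma_t}\Big)\big(\varphi_{t+1}(y)-\varphi_t(y)\big),\qquad\tau_t\le\tau\le\tau_{t+1}.$$
The $yy$ block of $\nabla^2\Phi$ has norm at most $L_0$. Since $J_t\le\gamma\sigma_t$, the other blocks have norm at most $C\gamma$. Also, $\Phi=\varphi_t$ for $\tau$ near $\tau_t$.

Let $m_j$ be the middle time of $I_j$, and set
$$u_j=\frac{\tau-\tau_{m_j}}{r_j},\qquad \chi_j(y)=\sum_{t\in I_j,\ t\le m_j}\chi\Big(\frac{2(y-y_t)}{r_j}\Big),$$
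$$R_j(y,\tau)=\gamma r_j^2\Big[\chi_j(y)\,\theta(u_j)+\big(1-\chi_j(y)\big)\,\theta(u_j+1)\Big].$$
The summands of $\chi_j$ have disjoint supports, so $R_j\ge0$ and $\|\nabla^2R_j\|\le C\gamma$. Further, $R_j=0$ for $u_j\le-2/3$, and $R_j=\gamma r_j^2$ for $u_j\ge2/3$. We have $u_j\le-1$ at the first time of $I_j$ and $u_j\ge1$ at the last, so the slabs $|u_j|\le2/3$ are disjoint.

Each $R_j$ is locally constant at every point $(y_t,\tau_t)$. For $t\notin I_j$, the point lies outside the slab. For $t\in I_j$ with $t\le m_j$, we have $\chi_j=1$ and $\theta(u_j)=0$ nearby. For $t\in I_j$ with $t>m_j$, we have $\chi_j=0$ and $\theta(u_j+1)=1$ nearby.

Let $f=\Phi+\sum_jR_j+\kappa(\tau)$. Its gradient is $(L_0+C\gamma)$-Lipschitz, where $C$ depends only on $\theta$. Choose $\gamma$ with $L_0+C\gamma\le L$. Since
$$\nabla f(y_t,\tau_t)=(\nabla\varphi_t(y_t),-\sigma_t),$$
the points $x_t=(y_t,\tau_t)$ solve (1), and their gradients do not tend to zero. On the whole slab $\tau_t\le\tau\le\tau_{t+1}$,
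$$f\ge\inf_{i,y}\varphi_i(y)+H_t+\kappa(\tau_{t+1})\to+\infty .$$
For $\tau\le0$, we have $f\ge\inf\varphi_0$. Thus $f$ is bounded from below and $f(x_t)\to+\infty$. ∎

A nearly periodic trajectory need not supply useful gates. We create them with two more variables, which rotate without damping.

We will use the following *thinning* step. Given increasing times $t_j$ and weights with $\sum_ja_j^2=\infty$, we can discard finitely many indices and keep a suitable residue class of $j$. This makes all gaps exceed any prescribed number, while the sum remains infinite.

**Lemma 7 (Rotation).** Let $\mathbf v$ be scalar, $0\le\mu<L$ and $y_{t+1}=(1-\mu)y_t+v_t$. Let $t_1<t_2<\cdots$, and let $a_j\ne0$ satisfy $a_j\to0$ and $\sum_ja_j^2=\infty$. Put
$$D_j(k,l)=|y_{t_j+k}-y_{t_j+l}|/|a_j|. \tag{11}$$
Suppose that, for all $k,l\ge0$, we have $D_j(k,l)\to0$ if $k\equiv l\pmod P$, and $\liminf_jD_j(k,l)>0$ otherwise. If $P\ge3$, or if $P=2$ and $L>\sqrt2$, then $\mathbf v$ is destabilizing in dimension $4$.

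*Proof. Step 1: matrices.* We find invertible symmetric $2\times2$ matrices $B_0,\ldots,B_{P-1}$ with $\|I-B_i\|<L$, such that $M=B_{P-1}\cdots B_0$ is similar to a rotation by an irrational multiple of $\pi$.

For $P\ge3$, let $B_0=\operatorname{diag}(1+s,1)$, and let $B_1$ be its conjugate by the rotation through $\pi/4$. Let $B_2=(B_1B_0^2B_1)^{-1/2}$ and $B_i=I$ for $i\ge3$. Then $MM^\top=I$ and $\det M>0$. For $s>0$, the matrices $B_0$ and $B_1$ do not commute, so $B_1B_0$ is not symmetric and $M\ne I$. All factors tend to $I$ as $s\to0$. By continuity, some small $s$ gives the required angle.

For $P=2$, let $B_0=\operatorname{diag}(1+\sqrt2,1-\sqrt2)$, and let $B_1$ be its conjugate by the rotation through $\alpha$. Then $\|I-B_i\|=\sqrt2<L$ and $\det M=1$. The trace of $M$ moves from $6$ to $-2$ as $\alpha$ moves from $0$ to $\pi/2$. Choose $\alpha$ so that it equals $2\cos1$.

*Step 2: constants.* Fix $\max\{\mu,\max_i\|I-B_i\|\}<L_1<L_0<L$, and take $N,K$ from Lemma 6. Define $p_0^*=(1,0)$ and $p_{k+1}^*=B_{k\bmod P}\,p_k^*$. The integer powers of $M$ are uniformly bounded, and $M^i-I$ is invertible for $i\ge1$. Hence $p_{\max}=1+\sup_k|p_k^*|$ is finite, and there is $c_0>0$ with
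$$|p_k^*-p_l^*|\ge c_0\quad\text{whenever }k\equiv l\!\!\pmod P\text{ and }0<|k-l|\le2N. \tag{12}$$
Put
$$q_i(p)=\tfrac12p^\top(I-B_i)p\,\Big[1-\theta\big(\varepsilon\log(|p|/p_{\max})\big)\Big],\qquad q_i(0)=0 .$$
This function is smooth and compactly supported, and the bracket equals $1$ for $|p|\le p_{\max}$. The first two derivatives of the bracket are $O(\varepsilon/|p|)$ and $O(\varepsilon/|p|^2)$. We can therefore fix $\varepsilon>0$ with $\|\nabla^2q_i\|\le L_1$. Finally, fix $c_1>0$ such that $\liminf_jD_j(k,l)>2c_1$ for $0\le k<l<P$.

*Step 3: potentials.* We may assume $a_j>0$. For centers $o_j\in\mathbb R^2$ chosen below, define
$$\psi_j(y,p)=\delta^2a_j^2\sum_{i=0}^{P-1}\chi\Big(\frac{y-y_{t_j+i}}{c_1a_j}\Big)\,q_i\Big(\frac{p-o_j}{\delta a_j}\Big).$$
For large $j$, the summands have disjoint supports. The $pp$ block of $\nabla^2\psi_j$ then has norm at most $L_1$, and the other blocks are $O(\delta)$, uniformly in $j$. Fix $\delta>0$ so that the Hessian of $\mu y^2/2+\psi_j$ has norm at most $L_0$. There is $C_1$ with $|\psi_j|\le C_1^2a_j^2$ and $|\nabla\psi_j|\le C_1a_j$.

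Let $\varrho=\min\{c_1,c_0\delta\}$. Choose an integer $m$ with $m\varrho^2>2KC_1^2$, and let $\Lambda=(2N+1)m$. By thinning, assume for all $j$ that $t_j\ge1$, $t_{j+1}-t_j>\Lambda$, $\varrho a_j\le1$, and
$$D_j(k,l)>2c_1\ \ (0\le k<l<P),\qquad D_j(k,k\bmod P)<c_1/3\ \ (0\le k<\Lambda).$$
Let $\varphi_t(y,p)=\mu y^2/2+\psi_j(y,p)$ in the window $t_j\le t<t_j+\Lambda$, and $\varphi_t(y,p)=\mu y^2/2$ at other times. Start from $(y_0,0)$, and recursively set $o_j=p_{t_j}-\delta a_jp_0^*$.

*Step 4: gates.* Near $y_{t_j+k}$, the cutoff with index $k\bmod P$ equals $1$ and the others vanish. Thus the first coordinate still follows the given sequence $y_t$, while
$$p_{t_j+k}=o_j+\delta a_jp_k^*,\qquad0\le k\le\Lambda .$$
Split the window into $m$ intervals of $2N+1$ times. Each is a gate of size $\varrho a_j$: times that differ modulo $P$ are separated in $y$, and the others are separated in $p$ by (12).

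We can take $J_t=C_1a_j$ at the two switching times of the window, and $J_t=0$ otherwise. Each complete window adds $(m\varrho^2-2KC_1^2)a_j^2$ to (10), and an incomplete one subtracts at most $2KC_1^2a_j^2$. Lemma 6 applies with $n=3$. ∎

The last tool extracts a limiting pattern that carries infinite energy.

**Lemma 8 (Patterns).** Let $u:\mathbb Z\to\mathbb R$ vanish for $t<-1$, tend to zero, and satisfy $\sum_tu_t^2=\infty$. Let $\lambda>1$, and let $\omega_t$ be any real sequence. There are times $0\le t_1<t_2<\cdots$ such that $a_j=u_{t_j}\ne0$ and:

1. $\sum_ja_j^2=\infty$, and $|u_{t_j+k}|\le\lambda^{|k|}|a_j|$ for all $j$ and all $k\in\mathbb Z$;
2. $u_{t_j+k}/a_j$ converges for every $k\in\mathbb Z$, and $\omega_{t_j}$ converges in $[-\infty,\infty]$.

*Proof.* Call $t$ a peak if $u_t\ne0$ and $|u_{t+k}|\le\lambda^{|k|}|u_t|$ for all $k$. For each $i$, a maximizer $t$ of $|u_t|\lambda^{-|t-i|}$ exists. It is a peak by the triangle inequality, and $|u_i|\le|u_t|\lambda^{-|t-i|}$. Therefore $\sum_iu_i^2\le C\sum_{t\text{ peak}}u_t^2$, and the latter sum diverges.

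To each peak $t\ge0$, assign the weight $u_t^2$ and the point $\big((u_{t+k}/u_t)_k,\omega_t\big)$ of the compact metrizable space
$$\prod_{k\in\mathbb Z}[-\lambda^{|k|},\lambda^{|k|}]\times[-\infty,\infty].$$
By compactness, some point has infinite weight in each of its neighborhoods. Select successive finite batches of peaks, each of weight at least one, from neighborhoods shrinking to that point. ∎

### C. Necessity

An objective may ignore some coordinates. In Lemmas 2 and 4, it thus suffices to take one coordinate of $\mathbf v$ that satisfies the hypotheses and show that it is destabilizing in dimension at most $4$. We extend this scalar signal by $v_t=0$ for $t<0$.

*Proof of Lemma 2.* By decreasing $L$, assume $L\le1$. Choose $\lambda>1$ with $1-L<1/\lambda$. Apply Lemma 8 to $u_t=\bar v_t$ and $\omega_t=v_t/\bar v_t$, with $\omega_t=0$ where $\bar v_t=0$. Denote the limits by $u_k^*$ and $A\in[-\infty,\infty]$.

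Define $v^*:\mathbb Z\to\mathbb R$ by $v_k^*+v_{k+1}^*=u_k^*$, with $v_0^*=A$ if $A$ is finite and $v_0^*=0$ otherwise. Put $A_j=v_{t_j}/a_j-v_0^*$, so that $A_j\to0$ or $|A_j|\to\infty$, respectively. The sequence
$$k\mapsto v_{t_j+k}/a_j-(-1)^kA_j$$
has value $v_0^*$ at $k=0$, and its consecutive sums are $u_{t_j+k}/a_j$. It therefore converges pointwise to $v^*$ and is bounded by $C\lambda^{|k|}$, uniformly in $j$.

Call $(v^*_{k-1-i})_{i\ge0}$ the *past at $k$*. Let
$$Y_k(\rho)=\sum_{i\ge0}\rho^iv^*_{k-1-i},\qquad|\rho|<1/\lambda .$$
A nonzero analytic function has countably many zeros. We can thus fix $\rho\in(1-L,1/\lambda)$ such that $Y_k(\rho)=Y_l(\rho)$ only if the pasts at $k$ and $l$ agree.

Set $\mu=1-\rho\in(0,L)$, $y_0=0$ and $y_{t+1}=\rho y_t+v_t$. Dominated convergence gives
$$\frac{y_{t_j+k}}{a_j}=Y_k(\rho)-\frac{(-1)^kA_j}{1+\rho}+o(1).$$
Define $D_j$ by (11). Then $D_j(k,l)\to0$ if the pasts at $k$ and $l$ agree and, in addition, $A$ is finite or $k-l$ is even. In all other cases, $\liminf_jD_j(k,l)>0$.

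*Case 1: $v^*$ is not periodic.* If the pasts at $k<l$ agree, then the past at $l$ is periodic. A periodic half-line has a unique periodic continuation, so this cannot happen for arbitrarily large $l$. Hence, for some $k_0\ge0$, the pasts at all $k\ge k_0$ are distinct.

Apply Lemma 6 with $\varphi_t=\mu y^2/2$, $L_0=\mu$ and $J_t=0$. For some $c>0$ and all large $j$, the times $t_j+k_0,\ldots,t_j+k_0+2N$ form a gate of size $c|a_j|$. After thinning, these gates are disjoint and (10) holds.

In the remaining cases, $v^*$ is periodic. Let $P$ be its least period if $A$ is finite, and its least even period otherwise. Then $D_j(k,l)\to0$ for $k\equiv l\pmod P$, and its lower limit is positive otherwise.

*Case 2: $P\ge3$.* Lemma 7 applies.

*Case 3: $P\le2$.* Here $u_k^*=u_0^*=1$ for all $k$. On $\mathbb R^2$, use the constant potential $\varphi_t(x,p)=\mu(x-p)^2/4$, whose Hessian has norm $\mu$. Starting at the origin, with $\mathbf v$ acting on $x$, we get
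$$x_t-p_t=y_t,\qquad x_t+p_t=S_t:=\sum_{i<t}v_i .$$
For even $k-l$, we have $(S_{t_j+k}-S_{t_j+l})/a_j\to(k-l)/2$. If $P=1$, then $A$ is finite and $v^*\equiv1/2$, so this limit also holds for odd $k-l$. If $P=2$, then $\liminf_jD_j(k,l)>0$ for odd $k-l$.

In either case, for large $j$, the times $t_j,\ldots,t_j+2N$ form a gate of size $c|a_j|$. Thinning and Lemma 6 conclude the proof. ∎

*Proof of Lemma 3.* We use the Whitney extension theorem in the following form [13, Ch. VI, Theorem 4]. Let $E\subseteq\mathbb R^n$ be closed. Suppose that $F:E\to\mathbb R$ and $G:E\to\mathbb R^n$ satisfy $|F|,|G|\le M$ and, for all $X,X'\in E$,
$$|G(X)-G(X')|\le M|X-X'|,$$
$$|F(X)-F(X')-G(X')^\top(X-X')|\le M|X-X'|^2. \tag{13}$$
Then there is a bounded $\Psi\in\mathcal S_{C_nM}(\mathbb R^n)$ with $\Psi=F$ and $\nabla\Psi=G$ on $E$, where $C_n$ depends only on $n$. Throughout the proof, let $b_t=(-1)^tv_t$, so that $\Delta\mathbf b\in\ell_2$.

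*Step 1: a trajectory.* Assume (4), and let $0<\gamma\le1/2$. The rescaling $f\mapsto\varepsilon^{-2}f(\varepsilon\,\cdot)$ preserves smoothness, so we may scale $\mathbf v$ and $\mathbf h$ to obtain $|v_t|\le\gamma$. Put
$$k_t=-(-1)^t\gamma h_t,\qquad\xi_t=\tfrac12(b_t+k_t),\qquad F_t=\sum_{i<t}k_i^\top\Delta\xi_i,$$
$$y_t=(-1)^{t+1}\xi_t,\qquad g_t=(-1)^{t+1}(k_t+\Delta\xi_t).$$
Direct substitution gives $y_{t+1}=y_t-g_t+v_t$. Also $|k_t|\le\gamma|b_t|\le4\gamma|\xi_t|$ and $|g_t|\le3\gamma$, and $\Delta\mathbf k,\Delta\boldsymbol\xi\in\ell_2$. By (4),
$$F_t=\frac\gamma2\sum_{i<t}h_i^\top\bar v_i+\frac14\Big(|k_t|^2-|k_0|^2-\sum_{i<t}|\Delta k_i|^2\Big)\to+\infty .$$
Apply Lemma 5 with $H_t=F_t$ and $c_t=(|\Delta k_t|+|\Delta\xi_t|)/\gamma$. Let $X_t=(y_t,\tau_t)$. These points form a closed set, since $\tau_t\to\infty$.

*Step 2: interpolation.* We check both inequalities in (13) for the values $F_t$ and gradients $(g_t,0)$. For $t\ne r$, let $T=|\tau_t-\tau_r|$ and $D=|X_t-X_r|\ge T$. The properties of the clock give
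$$|k_t-k_r|,\ |\xi_t-\xi_r|\le\gamma T,\qquad|\Delta\xi_t|,\ |\Delta\xi_r|\le2\gamma T .$$
Summing $(k_i-k_r)^\top\Delta\xi_i$ over the steps between $r$ and $t$ gives
$$|F_t-F_r-k_r^\top(\xi_t-\xi_r)|\le\gamma^2T^2 .$$

If $t-r$ is even, it follows that $|g_t-g_r|\le5\gamma D$ and $|F_t-F_r-g_r^\top(y_t-y_r)|\le3\gamma^2D^2$.

If $t-r$ is odd, then $|\xi_t+\xi_r|=|y_t-y_r|\le D$, so $|\xi_t|,|\xi_r|\le D$. Hence $|g_t|,|g_r|\le6\gamma D$ and $|F_t-F_r|\le5\gamma^2D^2$.

In both cases, the inequalities in (13) hold with $M=12\gamma$.

The values $F_t$ are unbounded, so we subtract a function of $\tau$. The piecewise affine interpolant of $(\tau_t,F_t)$, extended by zero to $\tau\le0$, is $\gamma$-Lipschitz. Let $R$ be its convolution with a fixed smooth, compactly supported probability density. Then $|F_t-R(\tau_t)|$, $|R'|$ and $|R''|$ are at most $C\gamma$, with $C$ absolute.

The extension theorem thus applies to the values $F_t-R(\tau_t)$ and gradients $(g_t,-R'(\tau_t))$, with $M=C\gamma$. With the resulting $\Psi$, set
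$$f(y,\tau)=\Psi(y,\tau)+R(\tau)+\kappa(\tau).$$
For $\gamma$ small in terms of $d$ and $L$, we have $f\in\mathcal S_L(\mathbb R^{d+1})$. Since $\nabla f(X_t)=(g_t,-\sigma_t)$, the points $X_t$ solve (1), and their gradients do not tend to zero. The function $f$ is bounded from below for $\tau\le0$. On the slab $\tau_t\le\tau\le\tau_{t+1}$, it is at least $F_t+\kappa(\tau_{t+1})-O(1)$, which tends to $+\infty$. Hence $\mathbf v$ is destabilizing.

*Step 3: existence of $\mathbf h$.* Suppose $\mathbf v\notin\ell_2+\mathcal W$. For $1\le m<n$, let $z_m,\ldots,z_n$ minimize
$$\frac12\sum_{t=m}^n|z_t-b_t|^2+\sum_{t=m}^{n-1}|b_t||\Delta z_t|,$$
a weighted form of total variation denoising [14]. By the optimality conditions, there are vectors $k_t$, zero outside $m\le t<n$, with
$$|k_t|\le|b_t|,\quad k_t^\top\Delta z_t=|b_t||\Delta z_t|\quad(m\le t<n),\qquad z_t-b_t=\Delta k_{t-1}\quad(m\le t\le n).$$
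Summation by parts gives
$$E_{m,n}:=\sum_tk_t^\top\Delta b_t=\sum_{t=m}^{n-1}|b_t||\Delta z_t|+\sum_{t=m}^n|z_t-b_t|^2\ \ge\ \sum_t|\Delta k_t|^2. \tag{14}$$

We claim that $\sup_nE_{m,n}=\infty$ for every $m$. Otherwise, take a pointwise limit of the minimizers along a subsequence, and set $z_t=0$ for $t<m$. By Fatou's lemma, $\mathbf z-\mathbf b\in\ell_2$ and $\sum_t|b_t||\Delta z_t|<\infty$. Then $z_t\to0$ and $\Delta\mathbf z\in\ell_2$, so
$$\sum_t|z_t||\Delta z_t|\le\sum_t|b_t||\Delta z_t|+\sum_t|z_t-b_t||\Delta z_t|<\infty .$$
The signal $w_t=(-1)^tz_t$ thus lies in $\mathcal W$, and $\mathbf v-\mathbf w\in\ell_2$. This contradicts our assumption.

We can therefore choose successive intervals $[m_j,n_j]$ such that $m_{j+1}>n_j+1$, $E_{m_j,n_j}\ge2^j$, and $|b_t|^2\le2^{-j}$ for $t\ge m_j$. Divide the corresponding $\mathbf k$ by $E_{m_j,n_j}$. By (14), it now satisfies
$$|k_t|\le|b_t|,\qquad\sum_tk_t^\top\Delta b_t=1,\qquad\sum_t|\Delta k_t|^2\le2^{-j}.$$
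Let $t^*$ minimize $\sum_{i<t}k_i^\top\Delta b_i$ over $t$, and reset $k_i=0$ for $i<t^*$. All partial sums become nonnegative, the total is at least $1$, and $\sum_t|\Delta k_t|^2\le2^{1-j}$.

Adding these blocks over $j$ gives $\mathbf k$ with $|k_t|\le|b_t|$, $\Delta\mathbf k\in\ell_2$ and $\sum_{t<T}k_t^\top\Delta b_t\to+\infty$. Then $h_t=-(-1)^tk_t$ satisfies (4). ∎

*Proof of Lemma 4.* Apply Lemma 8 with $u_t=v_t$, $\lambda=2$ and $\omega_t=0$. For each $k$, the ratio $\bar v_{t_j+k}/a_j$ converges. Its limit is zero, because $\sum_j\bar v_{t_j+k}^2<\infty=\sum_ja_j^2$. Hence $v_{t_j+k}/a_j\to(-1)^k$.

For $y_t=\sum_{i<t}v_i$, the ratio $D_j(k,l)$ therefore tends to $0$ when $k-l$ is even and to $1$ when it is odd. Lemma 7 applies with $\mu=0$ and $P=2$. ∎

### D. The characterization and its scope

*Proof of Theorem 1.* The objective $f=0$ shows that admissible signals vanish. By Lemmas 2 and 3, every vanishing signal outside $\ell_2+\mathcal W$ is destabilizing in dimension $d+3$, for every $L>0$. With Lemma 1, this proves the first case.

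For $L<2$, summing (6) gives $\ell_2\subseteq\mathcal A_L$. For $L>\sqrt2$, Lemmas 2 and 4 show that every vanishing signal outside $\ell_2$ is destabilizing in dimension $d+3$. This proves the second case.

For $L\ge2$, take $f=L\tau^2/2$, where $\tau$ is an additional variable. Then $\tau_t=(1-L)^t\tau_0$, which violates (2) for $\tau_0\ne0$. ∎

*Proof of Corollary 1.* The map $T(b)=|b|b$ has inverse $q\mapsto q/|q|^{1/2}$, and
$$T(b)-T(b')=\tfrac12(|b|+|b'|)(b-b')+\tfrac12(|b|-|b'|)(b+b').$$
Taking the inner product with $b-b'$ for the lower bound, and using the triangle inequality for the upper bound, we get
$$\tfrac12(|b|+|b'|)|b-b'|\le|T(b)-T(b')|\le(|b|+|b'|)|b-b'| .$$
For $\mathbf w\in\mathcal W$, identity (7) and $|w_{t+1}|\le|w_t|+|\bar w_t|$ also give $\sum_t|w_{t+1}||\bar w_t|<\infty$. Thus $\mathbf w\in\mathcal W$ if and only if $q_t=T((-1)^tw_t)$ tends to zero and has summable increments. Set $m_t=-\Delta q_t$ and apply Theorem 1. ∎

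*Proof of Proposition 1.* Let $\mathbf v$ consist of successive blocks, where block $j$ repeats the triple $(0,a_j,-a_j)$ exactly $4^j$ times, with $a_j=2^{-j}$. Each block contributes at least $1$ to $\sum_t\bar v_t^2$, so $\bar{\mathbf v}\notin\ell_2$.

Let $g=f'$, and fix a block of amplitude $a$. One triple maps a point $p$ successively to
$$q=p-g(p),\qquad r(p)=q-g(q)+a,\qquad T(p)=r(p)-g(r(p))-a .$$
The maps $r$ and $T$ are increasing and Lipschitz, and $r'\ge(1-L)^2$ almost everywhere. By (6),
$$f(T(p))-f(p)\le-c|g(p)|^2+Ca^2. \tag{15}$$

Let $p_0,p_1,\ldots$ be the orbit of $T$ in this block, including its endpoint. We claim that $f(p_l)-f(p_k)\le Ca^2$ for all $k<l$. Take a pair that maximizes this difference, and suppose that the maximum is positive. Maximality gives $f(p_{k+1})\ge f(p_k)$ and $f(p_l)\ge f(p_{l-1})$. By (15), $|g(p_k)|,|g(p_{l-1})|\le Ca$, and then also $|g(p_l)|\le Ca$. Thus $|g(p)|+|r(p)-p|\le Ca$ at both endpoints of the interval $I$ joining $p_k$ and $p_l$.

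The orbit is monotone because $T$ is increasing. Suppose that it increases. Then $T(p)\ge p$ on $I$, that is, $g(p)+g(q)+g(r(p))\le0$. Since $|g(q)-g(p)|\le L|g(p)|$, we obtain
$$(2-L)\,g^+(p)\le g^-(r(p)),\qquad p\in I,$$
where $g^\pm=\max\{\pm g,0\}$. As $(2-L)(1-L)^2\ge1$, a change of variables gives $\int_Ig^+\le\int_{r(I)}g^-$. Therefore
$$f(p_l)-f(p_k)=\int_I(g^+-g^-)\le\int_{r(I)\setminus I}|g|\le Ca^2,$$
because $r(I)\setminus I$ lies within $Ca$ of the endpoints of $I$. If the orbit decreases, the same argument applies with $g^+$ and $g^-$ exchanged. This proves the claim.

From any time in block $j$ onward, $f(x_{3k})$ can thus rise by at most $C\sum_{i\ge j}a_i^2$, which tends to zero. Being bounded from below, it converges. By (15), $g(x_{3k})\to0$. Since $g$ is Lipschitz and $v_t\to0$, (2) follows. ∎
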